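# A Sharp Mode Threshold for Learning Coefficient Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Murfet showed that SGLD estimates of the local learning coefficient (LLC) barely change when small modes are removed from a sequence distribution. Their theorem needs two insensitivity hypotheses, large minibatches, and a localisation strong enough to make the posterior log-concave. For small step sizes we prove insensitivity from their log-probability hypothesis alone, for every minibatch size and with no convexity or mixing assumption. For analytic models we then locate the threshold. There is an exponent $\kappa$, given by a Łojasiewicz inequality, such that modes of amplitude $(n\beta)^{-a}$ are invisible when $a>\kappa$. A chain of polynomial length run on the true data then returns the LLC of the *effective* distribution, even at a parameter which is not a critical point of the true loss. When $a<\kappa$, some perturbation of that amplitude sends the estimate to $-\infty$. If the model has learned the retained modes and can locally learn a discarded one, then $\kappa=1/2$.

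## 1 Introduction

A trained sequence model has captured some patterns in its data and missed others, so its parameter $w^*$ is seldom a minimum of the population loss. Singular learning theory (Watanabe, 2009) defines the local learning coefficient only at minima. Nevertheless the estimator of Lau et al. (2024), based on stochastic gradient Langevin dynamics (SGLD), gives stable values along training runs (Hoogland et al., 2024).

Chen and Murfet (2025) proposed an explanation: the estimator sees an effective distribution $q^{(\chi)}$, obtained by discarding the small modes of the true distribution $q$, and the inverse temperature decides which modes are small. Their main theorem bounds the difference between the estimates for $q$ and $q^{(\chi)}$. It assumes $n\beta M<\gamma$, where $M$ bounds the curvature of the loss and $\gamma$ is the localisation strength. The localising Gaussian then dominates the loss, whereas learning coefficients emerge when $\gamma\ll n\beta$. The theorem also needs arbitrarily large minibatches, and removing this requirement is one of the problems they pose.

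We prove the following.

- **Insensitivity without convexity** (Theorem 5.1). We remove the condition $n\beta M<\gamma$, the gradient-insensitivity hypothesis, and all lower bounds on the minibatch size. The remaining hypothesis is needed only on an explicit sublevel set, which the chain is proved to stay in. The price is a small step size and a dependence on the dimension.
- **Dimension-free bounds for small minibatches** (Proposition 5.3). Under both insensitivity hypotheses we obtain a bound involving no curvature constant. We also extend the bound of Chen and Murfet to every minibatch size, with an explicit error term.
- **The resolution threshold** (Theorem 6.3). For analytic models we find the exact power of $n\beta$ at which discarded modes become visible. Below it, the estimate converges to the LLC of $q^{(\chi)}$.

Section 2 fixes notation. Section 3 replaces SGLD by a reversible chain and bounds the response of its time averages. Section 4 formulates insensitivity, and Sections 5 and 6 contain the main results.

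## 2 Background

### 2.1 Sequence Models and Modes

Let $\Sigma$ be a finite set of tokens and $q(x,y)$ a distribution on $\Sigma^k\times\Sigma^l$ with $q(x)>0$. Following Chen and Murfet, let $\mathscr H$ be the space of real functions $f(y|x)$ with the pairing
$$\langle f,g\rangle=\sum_{x,y}q(x)f(y|x)g(y|x).$$
Singular value decomposition of $q(y|x)$ gives an orthonormal basis $e_{\alpha\alpha'}$ of products of singular vectors, in which $q=\sum_\alpha s_\alpha e_{\alpha\alpha}$. The indices $\alpha$ are the *modes*, ordered by decreasing $s_\alpha$.

Their *effective distribution* $q^{(\chi)}$ minimises $\mathrm{KL}(q\|\cdot)$ among conditional distributions in the span of the $e_{\alpha\alpha'}$ with $\alpha,\alpha'\le\chi$. One may instead use the partial sum $\sum_{\alpha\le\chi}s_\alpha e_{\alpha\alpha}$ when it is a distribution. Our results apply to either choice. We put $q^{(\chi)}(x,y)=q(x)q^{(\chi)}(y|x)$.

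Let $p(y|x,w)$ be a model with $w\in\mathbb R^d$, and write $\Phi(w)=\log p(\cdot|\cdot,w)\in\mathscr H$. We assume throughout that each $\log p(y|x,\cdot)$ is bounded and $C^2$, with
$$|\nabla_w\log p(y|x,w)|\le Q,\qquad \|\nabla_w^2\log p(y|x,w)\|_{\rm op}\le M.$$
These global bounds replace the assumption of Chen and Murfet that all chains stay in a compact set. Any positive $C^2$ model can be brought to this form, without changing it on a given ball, by precomposing with $w\mapsto\varphi(w)w$ for a smooth bump function $\varphi$.

We choose coordinates with $w^*=0$ and write $\tau=n\beta$. For a distribution $\mu$ on $\Sigma^k\times\Sigma^l$ set
$$L_\mu(w)=-\mathbb E_\mu\log p(y|x,w),\qquad F_\mu=\tau\,(L_\mu-L_\mu(0)).$$
We abbreviate $L=L_q$, $L^{(\chi)}=L_{q^{(\chi)}}$ and $K=L^{(\chi)}-L^{(\chi)}(0)$.

### 2.2 Learning Coefficient

Suppose $K$ is analytic, non-negative and not identically zero near $0$. Resolution of singularities (Watanabe, 2009, Theorem 2.3) gives a proper analytic map $g$ onto a neighbourhood of $0$, which is an isomorphism away from the zeros of $K$. The fibre $g^{-1}(0)$ is covered by finitely many charts, centred at its points, in which
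$$K(g(u))=\prod_i u_i^{2k_i},\qquad |\det g'(u)|=b_0(u)\,|u^h|,$$
where $u^h=\prod_iu_i^{h_i}$ and $b_0>0$. The LLC $\lambda^{(\chi)}$ of the effective distribution at $w^*$ is the minimum of $(h_i+1)/2k_i$ over these charts and the indices with $k_i>0$.

### 2.3 LLC Estimation

The *$\mu$-chain* is SGLD (Welling and Teh, 2011) started at $w_0=0$:
$$w_{t+1}=w_t-\tfrac{\epsilon_t}{2}(g_t+\gamma w_t)+\sqrt{\epsilon_t}\,\xi_t,\qquad g_t=-\frac\tau m\sum_{i=1}^m\nabla_w\log p(y_i|x_i,w_t).$$
Here $\gamma>0$, the $\xi_t$ are standard Gaussians, and the $m$ pairs are drawn independently from $\mu$ at each step. The estimate is
$$\hat\lambda(\mu)=\frac1T\sum_{t=1}^TF_\mu(w_t).$$
Let $\hat q_n$ and $\hat q_n^{(\chi)}$ be the empirical distributions of $n$ samples from $q$ and $q^{(\chi)}$. The estimates to be compared are $\hat\lambda_n=\hat\lambda(\hat q_n)$ and $\hat\lambda_n^{(\chi)}=\hat\lambda(\hat q_n^{(\chi)})$.

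Chen and Murfet (2025, Theorem 7.4) assume *gradient-insensitivity* $|\nabla L-\nabla L^{(\chi)}|<A$, *log-probability-insensitivity* $|L-L^{(\chi)}|<B$, and $\gamma-2/\epsilon_{\max}<\tau M<\gamma$. They show that, with high probability and up to errors which vanish for large $m$ and $n$,
$$|\hat\lambda_n-\hat\lambda_n^{(\chi)}|\le\frac{\epsilon_{\max}}{\epsilon_{\min}}\frac{\tau^2QA}{\gamma-\tau M}+2\tau B.\tag{1}$$

**Example 2.1.** If $d=1$ and $K=Mw^2/2$, the mean of $\tau K$ under the localised posterior is $\tau M/(2\tau M+2\gamma)$. When $\tau M<\gamma$ this is below $1/4$, while the LLC is $1/2$. So even for a regular model, (1) does not reach the regime in which the estimator is accurate.

### 2.4 Standard Inequalities

We use Kantorovich duality for the Wasserstein distance $W_1$, the gluing of couplings, and the following facts (Boucheron et al., 2013; Bakry et al., 2014).

- **(I1)** $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$. The KL divergence between the path laws of two Markov chains with the same start is the sum of the one-step divergences, averaged along the first chain.
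- **(I2)** If $P\propto e^{-V}$ with $\nabla^2V\ge cI$ and $c>0$, then $\mathrm{KL}(S\|P)\le\frac1{2c}\mathbb E_S|\nabla\log(dS/dP)|^2$.
- **(I3)** If $U$ is $\ell$-Lipschitz and $X\sim\mathcal N(x,\epsilon I)$, then $0\le\log\mathbb Ee^{U(X)}-\mathbb EU(X)\le\epsilon\ell^2/2$.
- **(I4)** If $\log\mathbb E_Pe^{tX}\le t^2\sigma^2/2$ for all real $t$, then $(\mathbb E_SX)^2\le2\sigma^2\,\mathrm{KL}(S\|P)$.

## 3 Reversible Chains

Unless stated otherwise, the step size is a constant $\epsilon$ with
$$\epsilon\max\{\gamma,\ \tau M,\ \tau^2Q^2\}\le1.\tag{2}$$
In arguments of transition kernels, the letters $x,y$ denote points of $\mathbb R^d$.

### 3.1 The Tilted Kernel

Put $\rho=1-\epsilon\gamma/2\ge1/2$ and $\tilde\gamma=(1-\rho^2)/\epsilon\in[3\gamma/4,\gamma]$. The kernel $R(x,\cdot)=\mathcal N(\rho x,\epsilon I)$ is reversible for $\nu=\mathcal N(0,\tilde\gamma^{-1}I)$. It is positive semidefinite on $L^2(\nu)$, being the square of the Ornstein–Uhlenbeck kernel with correlation $\sqrt\rho$. For bounded measurable $U$ define
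$$z_U=R(e^{-U/2}),\qquad P_U(x,dy)=\frac{e^{-U(y)/2}R(x,dy)}{z_U(x)},\qquad \pi_U=e^{-U/2}z_U\,\nu.$$
This is a locally balanced kernel in the sense of Zanella (2020). Let $\bar\pi_U$ be the normalisation of $\pi_U$. Since
$$\langle f,P_Ug\rangle_{\pi_U}=\langle fe^{-U/2},R(ge^{-U/2})\rangle_\nu,$$
the kernel $P_U$ is reversible for $\pi_U$, and $0\le P_U\le I$ as an operator. A *$P_U$-chain* starts at $0$ unless stated otherwise. For such a chain we write $\bar f=\frac1T\sum_{t=1}^Tf(X_t)$.

**Lemma 3.1.** *For $F=F_\mu$ we have*
$$0\le\log z_F+\tfrac12RF\le\epsilon\tau^2Q^2/8,\tag{3}$$
$$\big|\log z_F(x)+\tfrac12F(x)\big|\le\tfrac\epsilon8\big(\tau^2Q^2+2d\tau M+2\gamma\tau Q|x|\big).\tag{4}$$

*Proof.* The first claim is (I3). For the second, combine it with $|RF(x)-F(\rho x)|\le\epsilon d\tau M/2$ and $|F(\rho x)-F(x)|\le\epsilon\gamma\tau Q|x|/2$. ∎

### 3.2 Comparison with SGLD

The *full-batch $\mu$-chain* uses $\nabla F_\mu(w_t)$ in place of $g_t$. That the injected noise hides minibatch noise to second order is an idea of Das et al. (2023).

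**Lemma 3.2.** *Consider path laws up to time $T$, for any $m\ge1$.*

*(a) For arbitrary step sizes, the $\mu$-chain is within total variation $\frac{\tau^2Q^2}{8m}(\sum_t\epsilon_t^2)^{1/2}$ of the full-batch $\mu$-chain.*

*(b) Under (2), the $\mu$-chain is within total variation $\eta$ of the $P_{F_\mu}$-chain, where*
$$\eta=\epsilon\sqrt T\Big(\sqrt d\,\tau M+\frac{\tau^2Q^2}{4m}\Big).$$

*Proof.* Write $F=F_\mu$ and $\sigma^2=\tau^2Q^2/m$. Consider one step of size $\epsilon$ from $x$, with minibatch gradient $\nabla F(x)+\zeta$ and outcome $Y$. The law $S$ of $Y$ is a Gaussian mixture, and
$$\nabla\log S(y)=-\frac{y-\rho x}\epsilon-\frac12\nabla F(x)-\frac12\mathbb E[\zeta\mid Y=y].$$
By Hoeffding's lemma, $v\cdot\zeta$ satisfies the hypothesis of (I4) for each unit vector $v$. Applying (I4) to the law of $\zeta$ given $Y$ bounds $\mathbb E|\mathbb E[\zeta|Y]|^2$ by $2\sigma^2$ times the mutual information of $\zeta$ and $Y$. That information is at most the mean divergence of the law of $Y$ given $\zeta$ from the full-batch step, which is $\epsilon\,\mathbb E|\zeta|^2/8\le\epsilon\sigma^2/8$. Hence
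$$\mathbb E\big|\mathbb E[\zeta|Y]\big|^2\le\epsilon\sigma^4/4.$$
By (I2) with $c=1/\epsilon$, the divergence of $S$ from the full-batch step is at most $\epsilon^2\sigma^4/32$. Now (I1) gives (a).

Under (2), we may apply (I2) to $P_F(x,\cdot)$ with $c=1/(2\epsilon)$. This gives
$$\mathrm{KL}(S\|P_F(x,\cdot))\le\frac\epsilon4\mathbb E\big|\nabla F(Y)-\nabla F(x)-\mathbb E[\zeta|Y]\big|^2\le\frac{\epsilon\tau^2M^2}2\mathbb E|Y-x|^2+\frac{\epsilon^2\sigma^4}8.$$
Unrolling the recursion writes $w_t$ as a vector of norm at most $\tau Q/\gamma$ plus a centred Gaussian with covariance at most $\tilde\gamma^{-1}I$. Therefore
$$\mathbb E|w_{t+1}-w_t|^2\le\epsilon d+\tfrac{\epsilon^2}4\big(2\tau Q+\sqrt{4\gamma d/3}\big)^2\le4\epsilon d.$$
The divergence between the path laws is thus at most $T\epsilon^2(2d\tau^2M^2+\sigma^4/8)$, and (I1) gives (b). ∎

### 3.3 Response of Time Averages

The next lemma takes the place of contraction, and uses no spectral gap. It rests on two facts: shifting a time average by one step changes it by $O(1/T)$, and a reversible chain has only a finite amount of entropy to dissipate.

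**Lemma 3.3.** *Let $F,h,f$ be bounded and measurable, with $|h|\le b$ and $f$ taking values in an interval of length $\ell$, where $b,\ell>0$. Suppose $P_{F+rh}(0,\cdot)\le e^H\bar\pi_{F+rh}$ for all $r\in[0,1]$. Then, for every $T$, the laws of $\bar f$ under $P_F$ and $P_{F+h}$ satisfy*
$$W_1\le b\ell\Big(2+\sqrt{H+\log(1+1/b)}\Big).$$

*Proof.* Let $V_0$ be uniform on $[-b\ell/2,b\ell/2]$ and independent of the chain, and put $V_t=V_0+\frac1T\sum_{j=1}^tf(X_j)$. Fix a 1-Lipschitz function $\phi$, and let $J(r)$ be the mean of $\phi(V_T)$ under $P=P_{F+rh}$. Differentiating the path density gives
$$J'(r)=-\frac12\sum_{t=0}^{T-1}\mathbb E\big[\phi(V_T)\,(h(X_{t+1})-Ph(X_t))\big].$$

*Step 1: martingale increments.* Define
$$u_t(y,v)=\mathbb E_y\,\phi\Big(v+\frac1T\sum_{j=0}^{T-t-1}f(X_j)\Big),$$
and let $P$ act on the first variable. Applying $P$ shifts the sum by one step, so $|Pu_t-u_t|\le\ell/T$. The variables
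$$I_t=u_t(X_{t+1},V_t)-Pu_t(X_t,V_t)$$
are the increments of the Doob martingale of $\phi(V_T)$ given $V_0$. Hence $\sum_t\mathbb EI_t^2\le\ell^2/4$. Since $I_t$ is orthogonal to functions of the past,
$$-2J'(r)=\mathbb E[I_0h(X_1)]+\sum_{t=1}^{T-1}\mathbb E\big[I_t\,(h(X_t)+h(X_{t+1}))\big].$$
Put $D_t=u_t(X_{t+1},V_t)-u_t(X_t,V_t)$ and $G_t=D_t\,(h(X_t)+h(X_{t+1}))$. The difference $D_t-I_t$ is a function of the past and is bounded by $\ell/T$. Thus
$$\sum_{t=1}^{T-1}\mathbb ED_t^2\le\frac{\ell^2}2,\qquad |J'(r)|\le\frac54b\ell+\frac12\sum_{t=1}^{T-1}|\mathbb EG_t|.\tag{5}$$

*Step 2: antisymmetry.* Write $\bar\pi=\bar\pi_{F+rh}$. For $t\ge1$ let $p_t(x,v)$ be the density of $(X_t,V_t)$ with respect to $\bar\pi(dx)\,dv$. It is bounded and has bounded support in $v$. The measure $dc=\bar\pi(dx)P(x,dy)\,dv$ is symmetric in $x,y$. As a function of $(x,y,v)=(X_t,X_{t+1},V_t)$, the variable $G_t$ is antisymmetric in $x,y$. So
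$$\mathbb EG_t=\int G_t\sqrt{p_t(x,v)}\,\big(\sqrt{p_t(x,v)}-\sqrt{p_t(y,v)}\big)\,dc.$$
Let $\mathcal E_t=\langle\sqrt{p_t},(I-P)\sqrt{p_t}\rangle$, with the pairing of $L^2(\bar\pi\otimes dv)$. By Cauchy–Schwarz,
$$|\mathbb EG_t|\le2b\,(\mathbb ED_t^2)^{1/2}(2\mathcal E_t)^{1/2}.\tag{6}$$

*Step 3: entropy.* By reversibility, $p_{t+1}(y,v)=(Pp_t)(y,v-f(y)/T)$. The shift in $v$ preserves $\bar\pi\otimes dv$. Writing $\mathrm{Ent}_t=\int p_t\log p_t\,d\bar\pi\,dv$ and arguing as in Miclo (1997), we get
$$\begin{aligned}\mathrm{Ent}_t-\mathrm{Ent}_{t+1}&=\int p_t(x,v)\log\frac{p_t(x,v)}{Pp_t(y,v)}\,dc\\&\ge\int\big(\sqrt{p_t(x,v)}-\sqrt{Pp_t(y,v)}\big)^2dc\\&\ge\|\sqrt{p_t}\|^2-\|P\sqrt{p_t}\|^2\ \ge\ \mathcal E_t.\end{aligned}$$
The first inequality is the Hellinger bound for KL. The second holds because a conditional mean minimises squared error. The third is $P^2\le P$.

Now $p_1\le e^H/(b\ell)$, so $\mathrm{Ent}_1\le H-\log(b\ell)$. Also $V_T$ lies in an interval of length $(1+b)\ell$, so $\mathrm{Ent}_T\ge-\log((1+b)\ell)$ by Jensen's inequality. Hence
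$$\sum_{t=1}^{T-1}\mathcal E_t\le H+\log(1+1/b).$$
With (5), (6) and Cauchy–Schwarz this gives $|J'(r)|\le b\ell\big(\frac54+\sqrt{H+\log(1+1/b)}\big)$. Integrate over $r$. Removing $V_0$ at the two endpoints costs at most $2\mathbb E|V_0|=b\ell/2$, and Kantorovich duality completes the proof. ∎

## 4 Mode Insensitivity

### 4.1 The Accessible Region

**Definition 4.1.** Let $F=F_\mu$ and $\delta\in(0,1)$. Put
$$\Delta=-\inf_w\Big(F(w)+\frac\gamma8|w|^2\Big),\qquad H=4+\Delta+\frac d2\log\frac{11}{\epsilon\gamma},\qquad\Lambda=2H+4\log\frac{4T}\delta.$$
The *accessible region* of $\mu$ is $\mathcal W=\{w:F(w)+\frac\gamma4|w|^2\le\Lambda\}$.

We always have $0\le\Delta\le2\tau^2Q^2/\gamma$, and $\Delta=0$ when $w^*$ minimises $L_\mu$.

**Lemma 4.2.** *If $|U-F|\le1$ everywhere, then $P_U(0,\cdot)\le e^H\bar\pi_U$, and $P_U^t(0,\mathcal W^c)\le(\delta/4T)^2$ for all $t\ge1$.*

*Proof.* From the definitions,
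$$\frac{dP_U(0,\cdot)}{d\pi_U}(y)=\frac{(\epsilon\tilde\gamma)^{-d/2}e^{-\rho^2|y|^2/2\epsilon}}{z_U(0)\,z_U(y)}.$$
We have $z_U\ge e^{-1/2}z_F$. By (2) and (4),
$$-\log\big(z_F(0)z_F(y)\big)\le\tfrac14+\tfrac d2+\tfrac34\tau Q|y|.$$
Since $\frac34\tau Q|y|-|y|^2/(8\epsilon)\le\frac98$, we obtain
$$P_U(0,\cdot)\le e^3\big(e/(\epsilon\tilde\gamma)\big)^{d/2}\pi_U.$$
The same bound holds for $P_U^t(0,\cdot)$, because $\pi_U$ is invariant.

Next, $\pi_U\le e\,\pi_F$, and Cauchy–Schwarz gives $\pi_F(S)^2\le\int_Se^{-F}d\nu\int e^{-F}d\nu$ for any Borel set $S$. Also $\int e^{\gamma|w|^2/4}d\nu\le3^{d/2}$. Hence
$$\pi_F(\mathbb R^d)\le3^{d/2}e^\Delta,\qquad\pi_F(\mathcal W^c)\le3^{d/2}e^{\Delta-\Lambda/2}.$$
Both claims follow, as $3e/\tilde\gamma\le11/\gamma$ and $e^{H-\Lambda/2}=(\delta/4T)^2$. ∎

**Definition 4.3.** The model is *$b$-insensitive* to the change from $\mu$ to $\mu'$ if $|F_{\mu'}-F_\mu|\le b$ on the accessible region of $\mu$.

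If $|L-L^{(\chi)}|\le B$ on the relevant region, this holds for $(q^{(\chi)},q)$ with $b=2\tau B$. It holds for $(\hat q_n^{(\chi)},\hat q_n)$ with $b=2\tau(B+O_P(n^{-1/2}))$, since the log-probabilities are bounded and the sample space is finite.

### 4.2 The Resolution Exponent

In this subsection and in Section 6 we assume that $q^{(\chi)}$ is positive, the model is analytic near $0$, and $0$ is a local minimum of $L^{(\chi)}$ near which $L^{(\chi)}$ is not constant.

Fix a linear subspace $\mathscr N\subseteq\mathscr H$ whose elements satisfy $\sum_ye(y|x)=0$ for all $x$. We call it the space of *discarded directions*, and consider true distributions $q=q^{(\chi)}+e$ with $e\in\mathscr N$ small. Then
$$F_q(w)=\tau K(w)-\tau\langle e,\Phi(w)-\Phi(0)\rangle.\tag{7}$$

**Example 4.4.** The largest choice of $\mathscr N$ covers every nearby $q$. Alternatively, suppose $q^{(\chi)}=\sum_{\alpha\le\chi}s_\alpha e_{\alpha\alpha}$ with all $s_\alpha>0$, and take $\mathscr N$ inside the span of the $e_{\alpha\alpha'}$ with $\alpha,\alpha'>\chi$. The modes of $q$ are then those of $q^{(\chi)}$ followed by those of $e$, and $\|e\|^2=\sum_{\alpha>\chi}s_\alpha^2$.

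**Definition 4.5.** Let $\Pi$ be the orthogonal projection onto $\mathscr N$, and put $N(w)=\|\Pi(\Phi(w)-\Phi(0))\|$. Call $a\in(0,1]$ *admissible* if $N\le CK^{1-a}$ near $0$ for some $C$, where $K^0=1$. The *resolution exponent* $\kappa$ is the infimum of the admissible $a$.

The value $a=1$ is always admissible, and so is every $a\in(\kappa,1]$. For instance, if $d=1$, $K\asymp w^{2i}$ and $N\asymp|w|^j$, then $\kappa=\max\{0,1-j/(2i)\}$. We say that $q^{(\chi)}$ is *realised* if $p(\cdot|\cdot,0)=q^{(\chi)}$.

**Lemma 4.6.** *Suppose $q^{(\chi)}$ is realised, and let $G=\sup(-\log p)$. Then for all $\mu,\mu'$,*
$$|F_{\mu'}-F_\mu|\le\tau\|\mu'-\mu\|_*\sqrt{(2+G)K},\qquad\text{where }\|v\|_*^2=\sum_{x,y}\frac{v(x,y)^2}{q^{(\chi)}(x,y)},\tag{8}$$
*and $1/2$ is admissible. Moreover $\kappa=1/2$ in each of the following cases:*

*(i) the derivative of $\Pi\Phi$ at $0$ is non-zero;*

*(ii) $p(\cdot|\cdot,w_j)=q^{(\chi)}+t_je$ for some non-zero $e\in\mathscr N$, some $w_j\to0$ and some non-zero $t_j\to0$.*

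*Proof.* Let $r=\log q^{(\chi)}(y|x)-\log p(y|x,w)$, so that $r\le G$. Under $q^{(\chi)}$ we have $\mathbb Ee^{-r}=1$. The inequality $e^{-r}-1+r\ge r^2/(2+\max\{r,0\})$ gives
$$K=\mathbb E[e^{-r}-1+r]\ge\mathbb E[r^2]/(2+G).$$
Since $F_\mu=\tau\,\mathbb E_\mu r$, Cauchy–Schwarz gives (8). It also follows that $\|\Phi(w)-\Phi(0)\|=O(\sqrt K)$, so $1/2$ is admissible.

In case (i), $N\ge c|t|$ and $K=O(t^2)$ along a suitable line $w=tv$. In case (ii),
$$\langle e,\Phi(w_j)-\Phi(0)\rangle=t_j\langle e,e/q^{(\chi)}\rangle+O(t_j^2),\qquad K(w_j)=O(t_j^2).$$
In both cases no $a<1/2$ is admissible. ∎

## 5 Modes and LLC Estimation

**Theorem 5.1.** *Assume (2), and let $m,T\ge1$. Suppose the model is $b$-insensitive to the change from $\mu$ to $\mu'$, with $0<b\le1$. Let $\delta,\Lambda$ be as in Definition 4.1 for $\mu$, and $\eta$ as in Lemma 3.2. Then there are a coupling of the $\mu$-chain and the $\mu'$-chain, and an event $E$ with $\mathbb P(E)\ge1-\delta-2\eta$, such that*
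$$\mathbb E\big[\,|\hat\lambda(\mu')-\hat\lambda(\mu)|\,\mathbf 1_E\big]\le5\,b\,\Lambda\sqrt{\Lambda+\log(1+1/b)}.$$
*In particular this applies, conditionally on the data, to $\hat\lambda_n-\hat\lambda_n^{(\chi)}$.*

*Proof.* Write $F=F_\mu$ and $F'=F_{\mu'}$. Let $h$ be $F'-F$ clipped to $[-b,b]$, and put $U=F+h$. Then $U=F'$ on $\mathcal W$. Also $U$ is the pointwise median of $F-b$, $F'$ and $F+b$, so it is $\tau Q$-Lipschitz. Let $X,X^U,X'$ be the chains with kernels $P_F,P_U,P_{F'}$.

We first compare $X$ with $X^U$. On $\mathcal W$,
$$\Lambda\ge F=2\big(F+\tfrac\gamma8|w|^2\big)-\big(F+\tfrac\gamma4|w|^2\big)\ge-2\Delta-\Lambda\ge-2\Lambda.$$
Let $f$ be $F$ clipped to $[-2\Lambda,\Lambda]$. By Lemmas 4.2 and 3.3, the two chains can be coupled so that
$$\mathbb E|\bar f(X)-\bar f(X^U)|\le3b\Lambda\Big(2+\sqrt{H+\log(1+1/b)}\Big).\tag{9}$$

Next we compare $X^U$ with $X'$. Fix $x$. Centring $U$ and $F'$ under $R(x,\cdot)$ does not change the kernels, and (I3) then gives
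$$\int\Big(\frac{dP_{F'}(x,\cdot)}{dP_U(x,\cdot)}\Big)^2dP_U(x,\cdot)=\frac{z_U\,R(e^{U/2-F'})}{z_{F'}^2}(x)\le e^{1/8+9/8}<4.$$
So $P_{F'}(x,\mathcal W^c)\le2P_U(x,\mathcal W^c)^{1/2}$. The restrictions of the two kernels to $\mathcal W$ are proportional, so their total variation distance is also at most $2P_U(x,\mathcal W^c)^{1/2}$. Couple the chains step by step. By Jensen's inequality and Lemma 4.2, $X^U=X'$ up to time $T$ except with probability at most $2T\cdot\delta/(4T)=\delta/2$.

Finally, Lemma 3.2 couples $X$ to the $\mu$-chain and $X'$ to the $\mu'$-chain, each with failure probability at most $\eta$. Glue the four couplings. Let $E$ be the event that the three equalities of paths hold and that $X,X^U$ stay in $\mathcal W$. By Lemma 4.2,
$$\mathbb P(E^c)\le2\eta+\delta/2+2T(\delta/4T)^2\le2\eta+\delta.$$
On $E$ we have $\hat\lambda(\mu)=\bar f(X)$ and $|\hat\lambda(\mu')-\bar f(X^U)|\le b$. Add $b$ to (9), and use $H\le\Lambda$ and $\Lambda\ge15$. ∎

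**Remark 5.2.** Suppose $q^{(\chi)}$ is realised and take $\mu=q^{(\chi)}$. Then $\Delta=0$ and $\tau K\le\Lambda$ on $\mathcal W$. By (8) we may take
$$b=\sqrt{(2+G)\Lambda\,n\beta}\;\|\mu'-q^{(\chi)}\|_*.$$
Insensitivity is thus a consequence of the discarded modes being small. Up to logarithms, the bound grows with the inverse temperature as $\sqrt{n\beta}$.

### 5.1 Dimension-Free Bounds

If gradient-insensitivity is kept, we need neither (2) nor any dependence on $d$.

**Proposition 5.3.** *Suppose $|\nabla L_\mu-\nabla L_{\mu'}|\le A$ and $|L_\mu-L_{\mu'}|\le B$ on $\mathbb R^d$. Let $m\ge1$ and let the step sizes be arbitrary.*

*(a) Under a suitable coupling, $|\hat\lambda(\mu)-\hat\lambda(\mu')|\le2\tau B$ with probability at least*
$$1-\frac{\tau A}4\Big(\sum_t\epsilon_t\Big)^{1/2}-\frac{\tau^2Q^2}{4m}\Big(\sum_t\epsilon_t^2\Big)^{1/2}.$$

*(b) Suppose $c=\gamma-\tau M>0$ and $\epsilon_{\max}\gamma\le2$. If the chains share their Gaussian noise, then with probability at least $1-\delta$,*
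$$|\hat\lambda(\mu)-\hat\lambda(\mu')|\le\frac{\tau^2QA}c+2\tau B+\tau^2Q^2\sqrt{\frac{2\epsilon_{\max}}{mc\delta}}.$$

*Proof.* (a) One step of the two full-batch chains has divergence at most $\epsilon_t\tau^2A^2/8$. By (I1) and Lemma 3.2(a), the two minibatch paths can be made equal with the stated probability. Finally, $|F_\mu-F_{\mu'}|\le2\tau B$.

(b) Drive the two full-batch chains by the same noise as well. The deterministic part of a full-batch step is Lipschitz with constant $1-\epsilon_tc/2\in[0,1)$. The distance between the full-batch chains therefore satisfies
$$d_{t+1}\le(1-\epsilon_tc/2)d_t+\epsilon_t\tau A/2,$$
so $d_t\le\tau A/c$ by induction. Since minibatch noise is conditionally centred, the mean squared distance from either chain to its full-batch version satisfies
$$v_{t+1}\le(1-\epsilon_tc/2)v_t+\epsilon_t^2\tau^2Q^2/(4m),$$
so $v_t\le\epsilon_{\max}\tau^2Q^2/(2mc)$. As $F_\mu$ is $\tau Q$-Lipschitz, the claim follows from the inequalities of Minkowski and Chebyshev. ∎

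**Remark 5.4.** As $m\to\infty$, part (b) gives (1) without the factor $\epsilon_{\max}/\epsilon_{\min}$. Chen and Murfet (2025, Remark 7.5) consider the values $\epsilon=10^{-4}$, $\tau=10$, $\gamma=300$, $T=100$ and $Q=10$, for which (1) requires $M<30$. With these values, and $Q$ read as a bound for single examples, part (a) holds for every $M$. It fails with probability at most $A/4+2.5/m$.

## 6 The Resolution Threshold

We now fix the model, $q^{(\chi)}$ and $\mathscr N$ as in Section 4.2, and let $\tau\to\infty$. The minibatch size $m\ge1$ is arbitrary. The other parameters vary with $\tau$ so that
$$\frac\gamma{\log\tau}\to\infty,\qquad\gamma=\tau^{o(1)},\qquad\frac1\epsilon=\tau^{O(1)},\qquad\tau^2\epsilon\sqrt T\to0,\qquad\frac{\tau^{a_0}}{\sqrt n}\to0.\tag{10}$$
Here $a_0=1/2$ if $q^{(\chi)}$ is realised, and $a_0=1$ otherwise. In the realised case the last condition says $\beta\to0$, which includes the choice $\beta=1/\log n$ of Watanabe (2013).

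We call the chain *long* if $T\epsilon\ge\tau^{C_d}$, where $C_d=(d+2)(2d+17)$. This is compatible with (10): take $\epsilon=\tau^{-C_d-5}$ and $T=\lceil\tau^{2C_d+5}\rceil$.

Under (10), condition (2) eventually holds, $\eta\to0$ and $T=\tau^{O(1)}$. For $F=F_\mu$, (4) gives
$$\frac{d\pi_F}{d\nu}(w)=\exp\big(-F(w)+o(1)(1+|w|)\big),\tag{11}$$
uniformly in $\mu$ and $w$. Below, $c$ and $C$ denote positive constants independent of $\tau$.

The first lemma adapts the usual Laplace asymptotics to a slowly shrinking prior. It is proved in Appendix A.

**Lemma 6.1.** *Suppose $K\ge0$ on $\mathbb R^d$, and put $Z(t)=\int e^{-tK}d\nu$. Under (10),*
$$\int(\tau K-\lambda^{(\chi)})e^{-\tau K}d\nu=o(Z(\tau)),\qquad Z(\tau/2)=O(Z(\tau)).$$

The second is a path argument in the spirit of Diaconis and Stroock (1991). Put $j=d+7$, so that $C_d=(d+2)(2j+3)$. Call a point *reachable* for $F$ if it is joined to $0$ by a path of length at most $\tau$ inside
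$$\{w:|w|\le1,\ F(w)+\tfrac\gamma2|w|^2\le j\log\tau\}.$$

**Lemma 6.2.** *Assume (10), let the chain be long, and let $F=F_\mu$. Suppose a measurable $\psi:\mathbb R^d\to[0,1]$ satisfies $|P_F\psi-\psi|\le1/T$ and $\pi_F(\psi)\le\tau^j$. Then $|\psi(x)-\psi(0)|=O(\tau^{-j})$ for every reachable $x$, uniformly in $\mu$, $\psi$ and $x$.*

*Proof.* Write $P=P_F$. By (3), $\mathrm{KL}(R(y,\cdot)\|P(y,\cdot))\le\epsilon\tau^2Q^2/8$. The Gaussian $R^t(y,\cdot)$ has mean $\rho^ty$ and covariance at least $t\epsilon\rho^{2t}I$. So (I1) gives
$$\mathrm{TV}\big(P^t(y,\cdot),P^t(y',\cdot)\big)\le\frac{\tau Q\sqrt{t\epsilon}}2+\frac{|y-y'|}{2\sqrt{t\epsilon}}.\tag{12}$$

Let $r=\tau^{-2j-3}$, and let $\psi_r(y)$ be the Lebesgue average of $\psi$ over the ball of radius $r$ about $y$. Since $T\epsilon^2\to0$, eventually $\epsilon\le\tau^{-C_d}$. Apply (12) with $t=\lceil\tau^{-2j-4}/\epsilon\rceil$, and use $|P^t\psi-\psi|\le t/T$. This gives $|\psi-\psi_r|=O(\tau^{-j-1})$ everywhere.

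Let $\Gamma(y)=\int(\psi(y')-\psi(y))^2P(y,dy')$. By reversibility,
$$\pi_F(\Gamma)=2\langle\psi,\psi-P\psi\rangle_{\pi_F}\le2\tau^j/T.$$
If $|v|\le\sqrt\epsilon/2$, then (12) with $t=1$ shows that $P(y,\cdot)$ and $P(y+v,\cdot)$ have a common part of mass at least $1/4$. Integrating against that part gives
$$(\psi(y+v)-\psi(y))^2\le8\big(\Gamma(y)+\Gamma(y+v)\big).$$
By (11), the Lebesgue density of $\pi_F$ is at least $c\tau^{-j}$ within distance $r$ of the path. So if $y$ and $y+v$ lie on the path, Cauchy–Schwarz gives
$$|\psi_r(y+v)-\psi_r(y)|\le C\tau^jr^{-d/2}T^{-1/2}.$$
The path is traversed in $O(\tau/\sqrt\epsilon)$ such steps. Hence
$$|\psi_r(x)-\psi_r(0)|\le C\tau^{j+1}r^{-d/2}(T\epsilon)^{-1/2}=O(\tau^{-j-2}).\qquad∎$$

**Theorem 6.3.** *Assume (10), and let $q=q^{(\chi)}+e$, where $e\in\mathscr N$ may depend on $\tau$. For admissible $a$ put*
$$\theta=\tau^a\|e\|+\tau^{a_0}n^{-1/2}.$$

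*(a) If $\theta\log^3\tau\to0$ for some admissible $a$, then $\hat\lambda_n-\hat\lambda_n^{(\chi)}\to0$ in probability under a suitable coupling. The chain need not be long.*

*(b) If $\|e\|=o(\tau^{-a})$ for some admissible $a$ and the chain is long, then $\hat\lambda_n\to\lambda^{(\chi)}$ in probability.*

*(c) If $0<a<\kappa$, there is a unit vector $e_0\in\mathscr N$ such that, for $e=\tau^{-a}e_0$ and a long chain, $\hat\lambda_n\to-\infty$ and $\hat\lambda_n^{(\chi)}\to\lambda^{(\chi)}$ in probability.*

*Proof.* **Localisation for (a) and (b).** Choose a ball about $0$ on which $K\ge0$ and $N\le CK^{1-a}$. Precompose the model with $w\mapsto\varphi(w)w$, where $0\le\varphi\le1$ is smooth, supported in that ball, and equal to $1$ on a smaller ball $\mathcal B$. Both inequalities now hold on $\mathbb R^d$.

Let $F$ be $F_{\hat q_n}$ or $F_{\hat q_n^{(\chi)}}$. The sampling errors of the two empirical distributions are $O_P(n^{-1/2})$. We bound their effect by (8) in the realised case, and by boundedness of $\log p$ otherwise. Together with (7) and $(\tau K)^{1-a}\le1+\tau K$, this gives $|F-\tau K|\le O_P(\theta)(1+\tau K)$.

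We may therefore condition on data, in an event of probability tending to one, for which
$$|F-\tau K|\le\vartheta(1+\tau K).\tag{13}$$
Here $\vartheta\to0$ is positive and deterministic, and in case (a) we may arrange $\vartheta\log^3\tau\to0$.

Eventually $F\ge\tau K/2-1$, so $\Delta\le1$. With $\delta=1/\tau$ we have $\Lambda=O(\log\tau)$ and
$$\mathcal W\subseteq\{\tau K/2+\gamma|w|^2/4\le\Lambda+1\}\subseteq\mathcal B.$$
By Lemmas 3.2 and 4.2, SGLD stays in $\mathcal B$ with probability tending to one. So it suffices to treat the modified model.

**(a)** By (13), Theorem 5.1 applies with $b=2\vartheta(2\Lambda+3)$. Its bound is at most $5(b\Lambda^{3/2}+\Lambda\sqrt b)$, which tends to zero.

**(b)** Let $F=F_{\hat q_n}$, $P=P_F$ and $\lambda=\lambda^{(\chi)}$. By Lemma 3.2 we may replace SGLD by the $P$-chain.

*Step 1: the stationary mean.* Let
$$\mathcal G=\{\tau K+\tfrac\gamma2|w|^2\le(d+6)\log\tau\}.$$
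Off $\mathcal G$, both $e^{-F}$ and $e^{-\tau K}$ are at most $C\tau^{-d/2-3}e^{\gamma|w|^2/4}$. By (11), the measures $\pi_F$ and $e^{-\tau K}\nu$ give $\mathcal G^c$ mass $O(\tau^{-d/2-3})$. Their total masses are at most $C$. They are also at least $c\tau^{-d/2}$, as one sees from the ball of radius $\tau^{-1/2}$. Since $F$ and $\tau K$ are $O(\tau)$, the set $\mathcal G^c$ contributes $o(1)$ to their means.

On $\mathcal G$ we have $d\pi_F=(1+o(1))e^{-F}d\nu$ and $|F-\lambda|e^{-F}\le Ce^{-\tau K/2}$. By (13) and the mean value theorem,
$$|e^{-F}-e^{-\tau K}|+|(F-\lambda)e^{-F}-(\tau K-\lambda)e^{-\tau K}|\le C\vartheta e^{-\tau K/2}.$$
Lemma 6.1 now gives $\bar\pi_F(F)\to\lambda$.

*Step 2: every $x\in\mathcal G$ is reachable.* Note that $\mathcal G$ shrinks to $\{0\}$. The Łojasiewicz gradient inequality states that $|\nabla K|\ge cK^{1-c}$ near $0$ for some $c\in(0,1)$ (Bierstone and Milman, 1988). It implies that the descending gradient flow of $K$ from $x$ has length $O(K(x)^c)=O(\tau^{-c/2})$ and converges to a zero $x'$ of $K$.

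Near $0$, the set $K^{-1}(0)$ is subanalytically homeomorphic to a cone, by a map preserving distance to $0$ (Coste, 2000, Chapter 4). The images of the rays form a definable family. Their coordinates therefore have a bounded number of monotone pieces, so their lengths are bounded. One of them joins $x'$ to $0$ inside $K^{-1}(0)\cap\{|w|\le|x'|\}$.

Along the combined path, $K\le K(x)$ and $\gamma|w|^2\le\gamma|x|^2+o(1)$. By (13), $F+\frac\gamma2|w|^2\le(d+7)\log\tau$ there.

Lemma 6.2 and $\bar\pi_F(\mathcal G^c)=O(\tau^{-3})$ now show that every $\psi:\mathbb R^d\to[0,1]$ with $|P\psi-\psi|\le1/T$ satisfies
$$\bar\pi_F\big(|\psi-\psi(0)|\big)=O(\tau^{-3}).\tag{14}$$

*Step 3: concentration.* Put $f=(F+1)/(C\tau)$, with $C$ chosen so that $0\le f\le1$. Apply (14) to $\psi_1=\frac1T\sum_{t=1}^TP^tf$. Autocovariances are non-negative because $P\ge0$. Hence, for the chain started from $\bar\pi_F$,
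$$\operatorname{Var}(\bar f)\le1/T+2\operatorname{Cov}_{\bar\pi_F}(f,\psi_1)=O(\tau^{-3}).$$
Now let $\psi_2(x)=\mathbb E_x|\bar f-\bar\pi_F(f)|$. Shifting the average by one step shows that $|P\psi_2-\psi_2|\le1/T$. So (14) gives
$$\psi_2(0)\le\bar\pi_F(\psi_2)+O(\tau^{-3})=O(\tau^{-3/2}).$$
Multiplying by $C\tau$ gives $\mathbb E_0|\bar F-\bar\pi_F(F)|\to0$. With Step 1 this proves (b).

**(c)** The claim about $\hat\lambda_n^{(\chi)}$ is (b) with $e=0$. For $\hat\lambda_n$ we use the unmodified model, and put $F=F_{\hat q_n}$.

Choose a rational $a'\in(a,\kappa)$. It is not admissible, so the semianalytic set $\{N>K^{1-a'}\}$ accumulates at $0$. The curve selection lemma gives an analytic arc $\omega$ with $\omega(0)=0$ which lies in this set for small $t>0$. There are then an integer $i\ge1$, a constant $c_0>0$ and a unit vector $e_0\in\mathscr N$ with
$$\Pi(\Phi(\omega(t))-\Phi(0))=c_0t^ie_0+O(t^{i+1}),\qquad K(\omega(t))=O(t^{i/(1-a')}).$$
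Take $e=\tau^{-a}e_0$. As above, we may condition on $|F-F_q|\le1+\tau K$ near $0$. By (7), for small $t$,
$$F(\omega(t))\le1+\tau t^i\big(Ct^{ia'/(1-a')}-\tfrac12c_0\tau^{-a}\big).$$
Define $t_1$ by $t_1^i=c_1\tau^{-a(1-a')/a'}$, with $c_1>0$ small. Then $F\le1$ and $\gamma|w|^2=o(1)$ on $\omega([0,t_1])$, while
$$F(\omega(t_1))\le1-c\,\tau^{1-a/a'}.$$

Let $f$ be the indicator of $\{F>-\log\tau\}$, and let $\psi=\frac1T\sum_{t=1}^TP_F^tf$. By invariance and (11), $\pi_F(\psi)=\pi_F(f)=O(\tau)$.

On the ball of radius $1/\tau$ about $\omega(t_1)$, the function $F$ differs from $F(\omega(t_1))$ by at most $Q$. So every point of this ball is reachable, and its $\pi_F$-mass grows faster than any power of $\tau$. It therefore contains a point $x$ with $\psi(x)\le\tau^{-3}$. Lemma 6.2 gives $\mathbb E_0\bar f=\psi(0)=O(\tau^{-3})$. Finally,
$$\bar F\le-\log\tau+C\tau\bar f=-\log\tau+o_P(1),$$
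and Lemma 3.2 transfers this to SGLD. ∎

## 7 Discussion

**Estimates away from minima.** Theorem 6.3(b) requires $w^*$ to be a local minimum only of $L^{(\chi)}$. In case (i) of Lemma 4.6, a generic $e$ has $\nabla L(w^*)\ne0$, so the true loss has no LLC at $w^*$. The estimate from the true data still converges, and its limit is $\lambda^{(\chi)}$. In the regime (10), this proves the explanation suggested by Hoogland et al. (2024) and by Chen and Murfet.

**Temperature and amplitude.** In the setting of Example 4.4, suppose the model realises the retained modes and can locally learn a discarded one. Then $\kappa=1/2$, whatever the singularity at $w^*$. The discarded modes are invisible to a long chain when
$$n\beta\sum_{\alpha>\chi}s_\alpha^2\to0.$$
They can destroy the estimate when this quantity is an arbitrarily small positive power of $n\beta$.

**Limitations.** The bound in Theorem 5.1 grows like $d^{3/2}$ and needs $\eta$ small, so it is not numerically informative for large transformers. Its coupling is not the one given by shared noise. Proposition 5.3 is the statement suited to the hyperparameters used in practice. Theorem 6.3 determines the exponent for the worst direction in $\mathscr N$, and does not describe the critical window. The exponent $C_d$ has not been optimised.

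## 8 Related Works

**LLC estimation.** The modes, the effective distribution and the two insensitivity conditions are due to Chen and Murfet (2025), whose theorem is the closest earlier result we know of. Watanabe (2013) and Lau et al. (2024) justify the estimator for exact posterior samples at a minimum of the true loss. Hitchcock and Hoogland (2025) and Elliott et al. (2026) list guarantees for SGLD in singular models as open problems. Cai (2026) computes the negative response of the estimator to a linear loss, and Chun (2026) observes an amplitude threshold experimentally.

**Distributions near a singularity.** Watanabe and Amari (2003) studied Bayesian learning in particular layered models whose true distribution is at divergence of order $1/n$ from a singularity. That is the scale behind our exponent $1/2$. Theorem 6.3 concerns the sampler itself, and covers general analytic models and unrealised distributions.

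**Stability of SGLD.** Change-of-measure arguments like Proposition 5.3(a) are standard (Dalalyan, 2017; Mou et al., 2018), and give bounds that grow with the diffusion time $\sum_t\epsilon_t$. The time-uniform bounds of Farghly and Rebeschini (2021) and Zhu et al. (2023) rely on ergodicity rates, which for non-convex losses can be exponentially small in the inverse temperature. Gong et al. (2025) prove fast mixing at low temperature under a local Polyak–Łojasiewicz condition, which general analytic minima do not satisfy.

**Response theory.** Lemma 3.3 borrows two ideas from stochastic thermodynamics. One is to express a response through the path score (Dechant and Sasa, 2020; see Vu et al., 2026, for a martingale treatment). The other is to bound antisymmetric currents by entropy production (Shiraishi et al., 2016).

## 9 Conclusion

The insensitivity of LLC estimates to small modes does not depend on log-concavity or on large minibatches. For analytic models the resolution of the estimator is $(n\beta)^{-\kappa}$, and below this amplitude a long chain measures the learning coefficient of the effective distribution. It remains open to replace $d$ in Theorem 5.1 by an effective dimension, to allow larger steps, and to describe the estimate inside the critical window.

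## A Laplace Integrals with a Shrinking Prior

*Proof of Lemma 6.1.* Write $\lambda=\lambda^{(\chi)}$, and drop the normalising constant of $\nu$. Outside any fixed neighbourhood of $0$ the integrals are $O(\tau e^{-c\gamma})$, which is smaller than every power of $\tau$. Use the charts of Section 2.2 and a smooth partition of unity. In each chart we must then consider a measure
$$d\varrho=e^{-\tau K}|u^h|\,\Theta(u)\,du.$$
Here $\Theta\ge0$ includes the factor $e^{-\tilde\gamma|g(u)|^2/2}$ and has fixed compact support, with $\Theta\le C$ and $|\nabla\Theta|\le C\gamma$. Call an index $i$ *critical* if $h_i+1=2k_i\lambda$.

Some chart has a critical index $i$. Integrating over the box where $|u_i|\le\tau^{-1/(2k_i)}$ and all other coordinates are at most $1/\gamma$ in absolute value gives
$$Z(\tau)\ge\tau^{-\lambda-o(1)}.$$

Now fix any chart, and put $c=1/(8\sum_ik_i)$. For each $\lambda'>0$,
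$$(1+\tau K)e^{-\tau K}\le C_{\lambda'}(\tau K)^{-\lambda'}.$$
Taking $\lambda'<\lambda$ arbitrarily close to $\lambda$ gives $\int e^{-\tau K}|u^h|\,du\le\tau^{-\lambda+o(1)}$ on the support of $\Theta$.

Let $\mathcal R$ be the region where every critical coordinate satisfies $|u_i|\ge\tau^{-2c}$. Take $\lambda'>\lambda$ smaller than all non-critical ratios $(h_i+1)/2k_i$. Then
$$\int_{\mathcal R}(1+\tau K)\,d\varrho\le C\tau^{-\lambda'}\prod_{i\text{ critical}}\tau^{4ck_i(\lambda'-\lambda)}\le C\tau^{-(\lambda+\lambda')/2}=o(Z(\tau)).$$
This also disposes of charts with no critical index.

Choose a smooth function $\omega:\mathbb R\to[0,1]$ equal to $1$ for $|u|\le\tau^{-2c}$ and to $0$ for $|u|\ge\tau^{-c}$, with $|u\omega'(u)|\le C/\log\tau$. For critical $i$ put
$$\varphi_i=\omega(u_i)\prod_{i'<i,\ i'\text{ critical}}(1-\omega(u_{i'})).$$
Then $1-\sum_i\varphi_i$ takes values in $[0,1]$ and is supported in $\mathcal R$. The integral of $\partial_i\big(u_i\varphi_i\Theta|u^h|e^{-\tau K}\big)$ vanishes, so
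$$2k_i\int\varphi_i\,(\tau K-\lambda)\,d\varrho=\int u_i\,\partial_i\varphi_i\,d\varrho+\int\varphi_i\,u_i\,\partial_i\Theta\;e^{-\tau K}|u^h|\,du.$$
The first term on the right is $O(Z(\tau)/\log\tau)$. The second is $O(\gamma\tau^{-c-\lambda+o(1)})=o(Z(\tau))$. Summing over critical indices and charts proves the first claim.

The same argument applies with $\tau$ replaced by any $t\in[\tau/2,\tau]$. Hence $-tZ'(t)/Z(t)\to\lambda$ uniformly on that interval. Integrating gives $Z(\tau/2)/Z(\tau)\to2^\lambda$, which proves the second claim. ∎
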